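\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\def\e{\varepsilon}

\title{\LARGE \bf Slow-Fast Nonlinear Dynamics with a Jumping Equilibrium:\\ A Sharp Lyapunov Tracking Bound Without Periodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate how closely a nonlinear system with slow and fast inputs follows an equilibrium that moves, and may jump, with the slow input. Tran, Liberzon, and Shim proved practical stability for smooth dynamics and a periodic fast input, given a Lyapunov function with quadratic bounds and a slow input whose total variation grows at a rate below a threshold. With the same constants and threshold, we allow continuous dynamics and any bounded measurable fast input for which the Lyapunov decrease holds over long windows. No average has to exist. We obtain a closed-form semi-global tracking bound, up to a remainder that vanishes as the fast input is accelerated. When jumps are permitted and the constants are non-degenerate, no smaller bound follows from these constants, and above the threshold solutions can diverge. Below the threshold, for dynamics that are $C^1$ in the state and sufficiently fast inputs, we also estimate the error of each individual system from above and below. This gives a necessary and sufficient condition for asymptotic tracking.
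\end{abstract}

\section{INTRODUCTION}
This paper concerns the system
\begin{equation}\label{eq:sys}
\dot x(t)=f(x(t),u_s(t),u_f(t/\e)),
\end{equation}
with state $x\in\RR^n$, slow input $u_s\in\RR^m$, fast input $u_f\in\RR^l$, and a small parameter $\e>0$. When $u_s$ is frozen, the dynamics drive the state, on average, towards a point $\varphi(u_s)$. We ask how large the tracking error $x-\varphi(u_s)$ can become when $u_s$ drifts and jumps. Slow and fast variation are treated separately in~\cite{khalil,sanders}. Liberzon and Shim combined averaging with the total variation condition of~\cite{gao} to prove exponential stability for linear systems~\cite{LSlin} and for nonlinear systems with a common equilibrium~\cite{LSnon}.

The work closest to ours is by Tran, Liberzon, and Shim~\cite{TLS}. They let the equilibrium move, and bound the variation of $u_s$ on each interval of length $t$ by $\mu t+\alpha$. Their Theorem~1 gives semi-global practical stability when $\mu$ is below a threshold $\mu^\star$, $u_f$ is periodic, and $f$ is sufficiently smooth. As reported in~\cite{TLS}, an earlier result of Choi, Shim, and Seo allows non-periodic $u_f$ but no jumps in $u_s$. Three questions remain:
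\begin{itemize}
\item Can periodicity be removed when the equilibrium jumps? This is left for future work in~\cite{TLS}.
\item What is the smallest tube that the Lyapunov constants guarantee, and can $\mu^\star$ be raised?
\item What determines the error of a given system? The estimate in~\cite{TLS} does not give convergence even for a common equilibrium.
\end{itemize}

Piecewise constant $u_s$ produces a switched system with multiple equilibria, for which trapping regions under dwell-time conditions are found in~\cite{makarenkov,veer}. Saoud~\cite{saoud} gives tracking estimates for moving equilibrium sets with locally integrable speed, including a condition for asymptotic tracking that is optimal among conditions on the speed alone. These works assume dissipation for the frozen dynamics and do not average a fast input.

Averaging without periodicity is well developed at the qualitative level; see~\cite{peuteman} and the general two-time-scale framework of~\cite{teel}. We borrow three ideas from the literature. The first is to test a Lyapunov function only at sampling times~\cite{peuteman}. The second is to work with averages over finite windows~\cite{sanders,artstein}. The third is to measure a perturbation by its integrals over short intervals~\cite{strauss}. The use of $\sqrt V$ with separate flow and jump estimates, and the constants $\lambda$, $\rho$, $\mu^\star$ below, come from~\cite{TLS}.

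We address the three questions in turn. Theorem~\ref{th:upper} gives an explicit bound for continuous $f$ and for fast inputs that need not have an average. As $\e\to0$, its tube radius is at most half of the one derived in~\cite{TLS}. Theorem~\ref{th:sharp} shows that, for $\alpha>0$ and non-degenerate constants, the whole bound, including its transient, is optimal, as is the threshold. For $f$ that is $C^1$ in $x$, Theorem~\ref{th:two} gives a two-sided estimate for each individual system.

\emph{Notations:} We write $|\cdot|$ for the Euclidean norm and $V_z$, $V_u$, $f_x$ for partial derivatives. Solutions are maximal Carath\'eodory solutions, and uniqueness is not assumed.

\section{MAIN RESULTS}
\begin{assumption}[System and fast input]\label{as:f}
The set $\Gamma\subset\RR^m$ is compact and convex, and $f:\RR^n\times\Gamma\times\RR^l\to\RR^n$ is continuous. The input $u_f$ is measurable, with values in a compact set $\Theta$.
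\end{assumption}

In place of an average system we use the window averages
\[
f_{\tau,T}(x,u):=\frac1T\int_\tau^{\tau+T}f(x,u,u_f(s))\,ds,\qquad \tau\ge0,\ T>0.
\]

\begin{assumption}[Decrease over long windows]\label{as:V}
There are a map $\varphi:\Gamma\to\RR^n$ with Lipschitz constant $c_6\ge0$, a $C^1$ function $V:\RR^n\times\RR^m\to\RR$, and $c_1,\dots,c_5>0$ such that, for each $(z,u)\in\RR^n\times\Gamma$,
\begin{gather}
c_1|z|^2\le V(z,u)\le c_2|z|^2,\qquad |V_u(z,u)|\le c_4|z|^2,\qquad |V_z(z,u)|\le c_5|z|,\label{eq:V}\\
\limsup_{T\to\infty}\ \sup_{\tau\ge0}\ V_z(z,u)f_{\tau,T}(z+\varphi(u),u)\le-c_3|z|^2.\label{eq:dec}
\end{gather}
\end{assumption}

\begin{remark}
If $f_{\tau,T}$ converges as $T\to\infty$, uniformly in $\tau$, then~\eqref{eq:dec} is the usual Lyapunov inequality for the average system. Hence the hypotheses of~\cite{TLS} imply ours, with the same $c_1,\dots,c_6$. Section~\ref{sec:ex} gives an example with no average.
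\end{remark}

\begin{definition}[Slow inputs]
Let $\ell(s,t)$ be the total variation of $u_s$ on $[s,t]$, that is, the supremum of $\sum_i|u_s(s_{i+1})-u_s(s_i)|$ over all partitions of $[s,t]$. For $\mu,\alpha\ge0$, the class $\U(\mu,\alpha)$ consists of all $u_s:[0,\infty)\to\Gamma$ with
\begin{equation}\label{eq:tv}
\ell(s,t)\le\mu(t-s)+\alpha,\qquad 0\le s\le t.
\end{equation}
\end{definition}

Along a solution we write $z(t):=x(t)-\varphi(u_s(t))$. Set
\[
a:=\frac{c_3}{2c_2},\qquad \kappa:=\frac{c_4}{2c_1},\qquad \mu^\star:=\frac a\kappa=\frac{c_1c_3}{c_2c_4},\qquad \lambda:=a-\kappa\mu,\qquad \rho:=\sqrt{\frac{c_2}{c_1}}\,e^{\kappa\alpha}.
\]
With $\Lambda(t):=\int_0^te^{-\lambda s}ds$, our bound is
\begin{equation}\label{eq:B}
B(t,R_0):=\rho e^{-\lambda t}R_0+\frac{c_5c_6}{c_4}\Big[e^{\kappa\alpha}\big(1+\kappa\mu\Lambda(t)\big)-1\Big].
\end{equation}
For $\mu<\mu^\star$, its second term is non-decreasing in $t$, with limit
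\begin{equation}\label{eq:rstar}
r^\star:=\frac{c_5c_6}{c_4}\left(\frac{e^{\kappa\alpha}}{1-\mu/\mu^\star}-1\right).
\end{equation}

To describe the remainder, fix $\mu<\mu^\star$ and $R>0$, and let
\[
X:=\{x:|x|\le\max\nolimits_\Gamma|\varphi|+\rho R+r^\star+3\}.
\]
Let $M$ be a bound for $|f|$ on $X\times\Gamma\times\Theta$. Let $\omega(h)$ be the supremum of $|f(x,u,v)-f(x',u',v)|$ over points of this set with $|x-x'|+|u-u'|\le h$. Let $\gamma(T)$ be the least non-negative number such that
\begin{equation}\label{eq:gamma}
V_z(z,u)f_{\tau,T}(x,u)\le-c_3|z|^2+\gamma(T)|z|,\qquad z=x-\varphi(u),
\end{equation}
for all $x\in X$, $u\in\Gamma$, $\tau\ge0$. Finally, put
\[
\eta(\e):=\inf_{T>0}\big(\e T+\omega(\e T)+\gamma(T)\big).
\]

\begin{theorem}[Tracking bound]\label{th:upper}
Let Assumptions~\ref{as:f} and~\ref{as:V} hold, and let $0\le\mu<\mu^\star$, $\alpha\ge0$, $R>0$. Then $\eta(\e)\to0$ as $\e\to0$. Moreover, there is $C>0$, depending only on $c_1,\dots,c_6,\mu,\alpha,R,M$, with the following property. If $C\eta(\e)<1$, $u_s\in\U(\mu,\alpha)$, and $t_0\ge0$, then every solution of~\eqref{eq:sys} with $|z(t_0)|\le R$ exists on $[t_0,\infty)$ and satisfies
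\begin{equation}\label{eq:main}
|z(t)|\le B(t-t_0,|z(t_0)|)+C\eta(\e)\le\rho e^{-\lambda(t-t_0)}|z(t_0)|+r^\star+C\eta(\e).
\end{equation}
\end{theorem}

If $u_f$ is periodic, then $\gamma$ vanishes at the period. If also $f$ is locally Lipschitz, then $\eta(\e)=O(\e)$. Thus~\eqref{eq:main} contains~\cite[Theorem~1]{TLS}. As $\e\to0$, the proof in~\cite{TLS} gives the radius $\frac{c_5c_6}{c_1}e^{\kappa\alpha}(\alpha+\mu/\lambda)$, whereas
\[
r^\star=\frac{c_5c_6}{2c_1}\left(\frac{e^{\kappa\alpha}-1}{\kappa}+e^{\kappa\alpha}\frac\mu\lambda\right)\le\frac{c_5c_6}{2c_1}e^{\kappa\alpha}\left(\alpha+\frac\mu\lambda\right).
\]
The next theorem rules out any further gain.

\begin{theorem}[Optimality]\label{th:sharp}
Let $0<c_1<c_2\le c_5/2$, $c_3,c_4>0$, $c_6\ge0$, $\mu\ge0$, and $\alpha>0$. Consider all $C^\infty$ systems $\dot x=f(x,u_s)$ with $n=2$, $m=1$ that satisfy Assumption~\ref{as:V} with these constants, some compact interval $\Gamma$, and a linear $\varphi$. Let them be driven by two-valued, right-continuous inputs in $\U(\mu,\alpha)$.
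\begin{enumerate}
\item[(a)] For all $t>0$ and $R_0>0$, the supremum of $|z(t)|$ over these systems, inputs, and initial states with $|z(0)|=R_0$ is at least $B(t,R_0)$. If $\mu<\mu^\star$, it equals $B(t,R_0)$.
\item[(b)] If $\mu>\mu^\star$, one such system and input have an unbounded solution.
\end{enumerate}
\end{theorem}

These systems satisfy the standing assumptions of~\cite{TLS}, so smoothness and periodicity do not permit a better bound. For $\mu=\mu^\star$ and $c_6>0$ we have $B(t,R_0)\to\infty$ as $t\to\infty$. Hence the constants guarantee no tube at the threshold either.

\begin{remark}
The condition $c_2\le c_5/2$ is a normalization. Integrating $V_z$ gives $V\le c_5|z|^2/2$, so $c_2$ can always be replaced by $\min\{c_2,c_5/2\}$. If $c_1=c_2$, we may take $V=c_1|z|^2$, $c_5=2c_1$, and $c_4\to0$. Then $B$ tends to $e^{-at}R_0+c_6(\alpha+\mu(1-e^{-at})/a)$, which $\dot x=-a(x-c_6u_s)$ attains under a ramp followed by a jump. The condition $\alpha>0$ cannot be dropped. With $\alpha=0$ and no fast input, $\dot V\le-(c_3-c_4\mu)|z|^2+c_5c_6\mu|z|$, so solutions are bounded for all $\mu<c_3/c_4$.
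\end{remark}

An individual system may do much better than the worst case. Let $f_0(u,v):=f(\varphi(u),u,v)$ and $I_t:=[\max\{t_0,t-1\},t]$, and define
\[
D(t):=\int_0^tf_0(u_s(s),u_f(s/\e))\,ds-\varphi(u_s(t)),\qquad \Delta(t):=\sup_{s\in I_t}|D(t)-D(s)|.
\]
The defect $\Delta$ measures how far $\varphi(u_s(\cdot))$ is from solving~\eqref{eq:sys} on $I_t$. It can be computed without solving the system.

\begin{theorem}[Two-sided estimate]\label{th:two}
Under the hypotheses of Theorem~\ref{th:upper}, suppose that $f_x$ exists and is continuous, and let $0<\lambda'<\lambda$. There are $C',\e^\star>0$ such that, for all $\e<\e^\star$, $u_s\in\U(\mu,\alpha)$, $t\ge t_0\ge0$, and $|z(t_0)|\le R$,
\begin{align}
|z(t)|&\le C'e^{-\lambda'(t-t_0)}|z(t_0)|+C'\sup_{t_0\le s\le t}e^{-\lambda'(t-s)}\Delta(s),\label{eq:up}\\
\Delta(t)&\le C'\sup_{s\in I_t}|z(s)|.\label{eq:low}
\end{align}
In particular, $z(t)\to0$ if and only if $\Delta(t)\to0$.
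\end{theorem}

For a common equilibrium we have $\Delta\equiv0$, so~\eqref{eq:up} recovers semi-global exponential stability as in~\cite{LSnon}. The theorem also identifies the order of the tube. For a fixed system, let $E(\mu,\alpha,\e)$ be the supremum of $|z(t)|$ over $u_s\in\U(\mu,\alpha)$ and $t\ge t_0\ge0$, with $z(t_0)=0$. Put
\[
\delta(\e):=\sup\left\{\left|\int_s^tf_0(u,u_f(\sigma/\e))\,d\sigma\right|:\ u\in\Gamma,\ 0\le s\le t\le s+1\right\}.
\]

\begin{corollary}[Exact order]\label{cor}
Let Assumptions~\ref{as:f} and~\ref{as:V} hold. Suppose that $f_x$ exists and is continuous, $f_0$ is Lipschitz in $u$ uniformly in $v\in\Theta$, and $\varphi$ is not constant. Given $0<\mu_0<\mu^\star$ and $\alpha_0>0$, there are $k_1,k_2,\e^\star>0$ such that
\[
k_1\big(\mu+\alpha+\delta(\e)\big)\le E(\mu,\alpha,\e)\le k_2\big(\mu+\alpha+\delta(\e)\big)
\]
for all $\mu\in[0,\mu_0]$, $\alpha\in[0,\alpha_0]$, and $\e<\e^\star$.
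\end{corollary}

Thus the order of the error depends on the averaging rate only along the equilibria.

\section{PROOF OF THEOREM~\ref{th:upper}}
We first study the window averages and the function $\sqrt V$. We then estimate its change over one window, and finally sum over the windows.

\subsection{Preliminaries}
\begin{lemma}\label{lem:avg}
Under Assumptions~\ref{as:f} and~\ref{as:V}, $\gamma(T)\to0$ as $T\to\infty$. If $f_x$ exists and is continuous, then for each $r>0$ there is $\nu(T)\ge0$ tending to $0$ such that, for $|z|\le r$, $u\in\Gamma$, $\tau\ge0$,
\begin{equation}\label{eq:nu}
V_z(z,u)\big[f_{\tau,T}(z+\varphi(u),u)-f_{\tau,T}(\varphi(u),u)\big]\le-(c_3-\nu(T))|z|^2.
\end{equation}
\end{lemma}

\begin{proof}
It suffices to show that any sequence $(\tau_j,T_j)$ with $T_j\to\infty$ has a subsequence along which~\eqref{eq:gamma} and~\eqref{eq:nu} hold with $o(1)$ in place of $\gamma$ and $\nu$. The maps $g_j(z,u):=f_{\tau_j,T_j}(z+\varphi(u),u)$ are uniformly bounded and equicontinuous on compact sets. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a continuous $g$. By~\eqref{eq:dec}, $V_zg\le-c_3|z|^2$. Hence
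\[
V_zg_j\le-c_3|z|^2+c_5|z|\,|g_j-g|,
\]
which proves the first claim.

For fixed $u$, Peano's theorem gives a solution of $\dot z=g(z,u)$ starting at $0$. Since $V$ does not increase along it, it stays at $0$, so $g(0,u)=0$. If $f_x$ is continuous, the maps $\partial_zg_j$ are also uniformly bounded and equicontinuous on compact sets. Along a further subsequence they converge locally uniformly, and the limit is $\partial_zg$. Therefore $|g_j(z,u)-g_j(0,u)-g(z,u)|\le o(1)|z|$ uniformly for $|z|\le r$ and $u\in\Gamma$. This gives~\eqref{eq:nu}.
\end{proof}

Taking $T=\e^{-1/2}$ now shows that $\eta(\e)\to0$. Next, define
\[
W(x,u):=\sqrt{V(x-\varphi(u),u)},\qquad K:=\frac{c_5}{2\sqrt{c_1}},\qquad p:=\frac{Kc_6}{\kappa}=\sqrt{c_1}\,\frac{c_5c_6}{c_4}.
\]
Adding $p$ to $W$ lets a single factor account for both the change of $V$ and the displacement of the equilibrium.

\begin{lemma}\label{lem:W}
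The function $W$ is $K$-Lipschitz in $x$, and for $u,u'\in\Gamma$,
\[
W(x,u')+p\le e^{\kappa|u'-u|}\big(W(x,u)+p\big).
\]
\end{lemma}

\begin{proof}
For $z\ne0$, \eqref{eq:V} gives $|\partial_z\sqrt V|\le K$ and $|\partial_u\sqrt V|\le\kappa\sqrt V$. As $\sqrt V$ is continuous and vanishes at $z=0$, it is $K$-Lipschitz in $z$ and locally Lipschitz on $\RR^n\times\Gamma$. Let $y$ be the value of $W(x,\cdot)$ along the segment from $u$ to $u'$, parametrized by arc length. Almost everywhere on $\{y>0\}$ we have $y'\le\kappa y+Kc_6=\kappa(y+p)$. Almost everywhere on $\{y=0\}$ we have $y'=0$. Integration gives the claim.
\end{proof}

\subsection{Evolution over One Window}
Fix $T>0$ such that $h:=\e T$ satisfies $h\le1$ and $Mh\le1$, and put $\eta_T:=h+\omega(h)+\gamma(T)$. Write
\[
t_k:=t_0+kh,\quad x_k:=x(t_k),\quad u_k:=u_s(t_k),\quad \ell_k:=\ell(t_k,t_{k+1}),\quad Y(t):=W(x(t),u_s(t))+p.
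\]
Call $k$ \emph{safe} if the solution exists at $t_k$ and $|z(t_k)|\le\rho R+r^\star+1$. Then $x_k$ lies in $X$ at distance at least $2$ from its boundary. Since $Mh\le1$, the solution exists and stays in $X$ on $[t_k,t_{k+1}]$. The same holds on $[0,h]$ for a solution of
\[
\dot\xi=f_{t_k/\e,T}(\xi,u_k),\qquad \xi(0)=x_k.
\]
By~\eqref{eq:gamma}, the derivative of $W(\xi,u_k)$ is at most $-aW+\gamma(T)/(2\sqrt{c_1})$ almost everywhere, with zeros of $W$ handled as in Lemma~\ref{lem:W}. Thus
\begin{equation}\label{eq:frozen}
W(\xi(h),u_k)\le e^{-ah}W(x_k,u_k)+\frac{h\gamma(T)}{2\sqrt{c_1}}.
\end{equation}
Both $x_{k+1}$ and $\xi(h)$ lie within $h\,\omega(Mh+\ell_k)$ of the point
\[
x_k+\int_{t_k}^{t_{k+1}}f(x_k,u_k,u_f(s/\e))\,ds=x_k+hf_{t_k/\e,T}(x_k,u_k).
\]
Convexity of $X\times\Gamma$ gives $\omega(\sigma)\le(1+\sigma/h)\omega(h)$, by subdividing segments. Consequently,
\begin{equation}\label{eq:close}
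|x_{k+1}-\xi(h)|\le2\omega(h)\big((1+M)h+\ell_k\big).
\end{equation}
Let $C_1:=1/(2\sqrt{c_1})+2K(1+M)$. From~\eqref{eq:frozen}, \eqref{eq:close}, Lemma~\ref{lem:W}, and $1-e^{-ah}\le ah$, we obtain for safe $k$
\begin{equation}\label{eq:step}
Y(t_{k+1})\le e^{\kappa\ell_k}\big(e^{-ah}Y(t_k)+b_k\big),\qquad b_k:=pah+C_1\eta_T(h+\ell_k).
\end{equation}
Lemma~\ref{lem:W} also gives
\begin{equation}\label{eq:partial}
Y(t)\le e^{\kappa\ell(t_k,t)}\big(Y(t_k)+KMh\big),\qquad t\in[t_k,t_{k+1}].
\end{equation}

\subsection{Tracking Bound for System~\eqref{eq:sys}}
Suppose that $0,\dots,N$ are safe and $t\in[t_N,t_{N+1}]$. Iterate~\eqref{eq:step} up to $t_N$ and apply~\eqref{eq:partial}. Total variation is additive, so the coefficient of $b_k$ is
\[
e^{\kappa\ell(t_k,t)-a(t_N-t_{k+1})}\le e^{\kappa\alpha+2ah}e^{-\lambda(t-t_k)},
\]
by~\eqref{eq:tv}. Bounding the other two coefficients in the same way yields
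\begin{equation}\label{eq:sum}
Y(t)\le e^{\kappa\alpha+2ah}\Big(e^{-\lambda(t-t_0)}Y(t_0)+\sum_{k<N}e^{-\lambda(t-t_k)}b_k+KMh\Big).
\end{equation}
We have $\sum_{k<N}he^{-\lambda(t-t_k)}\le\Lambda(t-t_0)\le1/\lambda$, and
\[
\sum_{k<N}\ell_ke^{-\lambda(t-t_k)}=\int_0^\infty\lambda e^{-\lambda\sigma}\sum_{k<N,\ t_k\ge t-\sigma}\ell_k\,d\sigma\le\int_0^\infty\lambda e^{-\lambda\sigma}(\mu\sigma+\alpha)\,d\sigma=\alpha+\frac\mu\lambda.
\]
Also $Y(t_0)\le\sqrt{c_2}R+p$ and $e^{2ah}-1\le2ae^{2a}\eta_T$. Hence~\eqref{eq:sum} implies
\[
Y(t)\le e^{\kappa\alpha}\big(e^{-\lambda(t-t_0)}Y(t_0)+pa\Lambda(t-t_0)\big)+C_2\eta_T,
\]
where $C_2$ depends only on $c_1,\dots,c_6,\mu,\alpha,R,M$. Now use
\[
e^{-\lambda s}+a\Lambda(s)=1+\kappa\mu\Lambda(s),\qquad \sqrt{c_1}|z|\le Y-p\le\sqrt{c_2}|z|.
\]
With $C:=\max\{1,M,C_2/\sqrt{c_1}\}$, this gives
\begin{equation}\label{eq:final}
|z(t)|\le B(t-t_0,|z(t_0)|)+C\eta_T,\qquad t\in[t_N,t_{N+1}].
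\end{equation}

If $C\eta(\e)<1$, take any $T$ with $C\eta_T\le1$. Then $h\le1$ and $Mh\le1$, as required. The index $0$ is safe, and~\eqref{eq:final} shows that $N+1$ is safe whenever $0,\dots,N$ are. By induction, the solution exists and satisfies~\eqref{eq:final} for all $t\ge t_0$. Taking the infimum over these $T$ proves~\eqref{eq:main}.

\section{PROOF OF THEOREM~\ref{th:sharp}}
Without a fast input, $\gamma\equiv0$ and $\eta\equiv0$, so the upper bound in (a) follows from Theorem~\ref{th:upper}. For the lower bound we build a rapidly rotating planar system. Its state spends most of the time in directions where $V$ decays slowest, and the input jumps in directions where a jump raises $V$ most.

\subsection{Construction of the System}
Let $\beta_i:=\arcsin(2c_i/c_5)$ for $i=1,2$, so that $0<\beta_1<\beta_2\le\pi/2$. There is a smooth $\pi$-periodic function $\beta:\RR\to(\beta_1,\beta_2)$ with $|\beta'|<2$ for which $\beta(0)$, $\beta'(0)$, $\beta(\pi/2)$ are as close as we wish to $\beta_1$, $2$, $\beta_2$. To obtain it, take a slope slightly below $2$ on a short interval around $0$, interpolate linearly to a peak at $\pi/2$ and back, and mollify. The interpolating slopes are admissible because $\beta_2-\beta_1<\pi/2$. The function $q_0:=(c_5/2)\sin\beta$ satisfies
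\begin{equation}\label{eq:q0}
c_1<q_0<c_2,\qquad 4q_0^2+(q_0')^2=c_5^2\big(\sin^2\beta+\tfrac14(\beta')^2\cos^2\beta\big)<c_5^2.
\end{equation}
Let $w$ be smooth, positive, and $\pi$-periodic, with $\int_0^\pi w=1$. Define
\[
\hat c_1:=q_0(0),\quad \hat c_2:=q_0(\pi/2),\quad \hat c_5:=|(2q_0(0),q_0'(0))|,\quad \hat a:=\int_0^\pi\frac{c_3w(\theta)}{2q_0(\theta)}\,d\theta.
\]
By choosing $\beta$ as above and concentrating $w$ near $\pi/2$, we can bring these numbers arbitrarily close to $c_1,c_2,c_5,a$. Also set
\[
\hat\kappa:=\frac{c_4}{2\hat c_1},\qquad \hat b:=\frac{\hat c_5c_6}{2\sqrt{\hat c_1}},\qquad \mathbf e:=\frac{(2q_0(0),q_0'(0))}{\hat c_5}.
\]

For small $d>0$, let $\Gamma:=[0,d]$ and $\varphi(u):=-c_6u\mathbf e$. In polar coordinates $z=r(\cos\theta,\sin\theta)$, put
\[
V(z,u):=r^2q(\theta,u),\qquad q(\theta,u):=q_0(\theta)+c_4u\cos\theta.
\]
This function is $C^1$, with $|V_u|\le c_4r^2$ and $|V_z|=r(4q^2+q_\theta^2)^{1/2}$. The inequalities~\eqref{eq:q0} are strict, so~\eqref{eq:V} holds for $|u|\le2d$ once $d$ is small.

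For $z\neq0$, let $g_1(z,u)$ be the vector field
\[
\dot\theta=\frac1{d^2w(\theta)},\qquad \dot r=-r\,\frac{c_3+q_\theta\dot\theta}{2q}.
\]
Then $V_zg_1=2rq\dot r+r^2q_\theta\dot\theta=-c_3r^2$. The field $g_0(z):=-c_3z/(2c_1)$ satisfies $V_zg_0=-c_3V/c_1\le-c_3r^2$. Given $t$ and $R_0$, set
\begin{equation}\label{eq:r0}
r_0:=\tfrac13\sqrt{c_1/c_2}\;R_0\,e^{-c_3(t+1)/(2c_1)}.
\end{equation}
Take a smooth $\chi(r)\in[0,1]$ that vanishes near $0$ and equals $1$ for $r\ge r_0$. Define
\[
g:=\chi g_1+(1-\chi)g_0,\qquad f(x,u):=g(x-\varphi(u),u).
\]
A cutoff in $u$, equal to $1$ on $\Gamma$ and supported in $|u|<2d$, makes $f$ smooth on $\RR^2\times\RR$. This system satisfies Assumption~\ref{as:V} with the prescribed constants.

\subsection{Flows and Jumps}
The following estimates hold while $r\ge2r_0$. The constants in $O(\cdot)$ depend neither on $d$ nor on the state.

With $u_s$ constant, $\dot W=-c_3W/(2q)$ and each half-turn takes time $d^2$. The time integral of $c_3/(2q)$ over a half-turn is $d^2(\hat a+O(d))$. So a flow of duration $\sigma$ multiplies $W$ by
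\begin{equation}\label{eq:flow}
\exp\big(-\hat a\sigma+O(\sigma d+d^2)\big).
\end{equation}

We allow $u_s$ to jump from $0$ to $d$ when $z=(r,0)$, and from $d$ to $0$ when $z=(-r,0)$. These jumps displace $(z,u)$ by $\pm d(c_6\mathbf e,1)$, respectively. Just before the jump, with the same sign,
\[
V_z=\pm r(\hat c_5\mathbf e+O(d)),\qquad V_u=\pm c_4r^2,\qquad V=r^2(\hat c_1+O(d)).
\]
The second derivatives of $\sqrt V=r\sqrt q$ in $(z,u)$ are $O(r)$ for $r\ge r_0$. Taylor's formula therefore gives
\begin{equation}\label{eq:jump}
W^+=W+d(\hat\kappa W+\hat b)+O(d^2W).
\end{equation}
For small $d$, every allowed jump thus increases $W$, while $\dot W\ge-c_3W/(2c_1)$ between jumps. By~\eqref{eq:r0}, a trajectory that starts at $r=R_0$ satisfies $r\ge3r_0$ up to time $t+1$, so the estimates remain valid until then.

A \emph{$\sigma$-step} consists of holding $u_s$ for time $\sigma$ and then making the first allowed jump that occurs strictly later. It lasts between $\sigma$ and $\sigma+2d^2$. For $\sigma=O(d)$, \eqref{eq:flow} and~\eqref{eq:jump} show that its effect is
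\begin{equation}\label{eq:euler}
W\longmapsto W-\hat a\sigma W+d(\hat\kappa W+\hat b)+O(d^2W).
\end{equation}
Recording the jump times along one trajectory defines $u_s$ as a function of time.

\subsection{Choice of the Slow Input}
For (a), choose $\hat\mu>\mu$ and $\hat\alpha>0$ with $(\hat\mu-\mu)t+\hat\alpha<\alpha$. They can be arbitrarily close to $\mu$ and $\alpha$. Let $d:=\hat\mu t/J$ for a large integer $J$, and start from $z=(0,R_0)$, $u_s=0$. Make $J$ steps with $\sigma=d/\hat\mu$, then $\lfloor\hat\alpha/d\rfloor$ steps with $\sigma=0$, and keep $u_s$ constant afterwards. There are $O(1/d)$ steps, so the last jump occurs at a time $t_d\in[t,t+O(d)]$.

Put $\hat\lambda:=\hat a-\hat\kappa\hat\mu$. Apart from its error term, \eqref{eq:euler} is in the first phase the Euler scheme for $W'=-\hat\lambda W+\hat\mu\hat b$ on $[0,t]$. In the second phase it is the Euler scheme for $W'=\hat\kappa W+\hat b$ on $[0,\hat\alpha]$. Each step has the form $W\mapsto(1+O(d))W+O(d)$, so $W$ stays bounded and the errors accumulate to $O(d)$. Hence, as $J\to\infty$,
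\[
W(t_d)\to e^{\hat\kappa\hat\alpha}\left(e^{-\hat\lambda t}\sqrt{\hat c_2}\,R_0+\hat\mu\hat b\int_0^te^{-\hat\lambda s}ds+\frac{\hat b}{\hat\kappa}\right)-\frac{\hat b}{\hat\kappa}.
\]
After the last jump, $\theta$ is within $O(d)$ of a multiple of $\pi$, so $|z(t_d)|=W(t_d)/\sqrt{\hat c_1}+O(d)$. Since $\hat b/\hat\kappa=\sqrt{\hat c_1}\,\hat c_5c_6/c_4$, the limit of $|z(t_d)|$ is~\eqref{eq:B} with the hatted constants. It can therefore be made arbitrarily close to $B(t,R_0)$.

To reach this value exactly at time $t$, let $k:=t_d/t\ge1$ and replace $f$ by $kf$ and $u_s(\cdot)$ by $u_s(k\,\cdot)$. Assumption~\ref{as:V} is preserved because $k\ge1$. The new input is constant on $[t,\infty)$, and its first-phase jumps are at least $d/(k\hat\mu)$ apart. Its variation on a subinterval of $[0,t]$ of length $\sigma$ is thus at most
\[
k\hat\mu\sigma+d+\hat\alpha\le\mu\sigma+(k\hat\mu-\mu)t+d+\hat\alpha\le\mu\sigma+\alpha
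\]
for large $J$. The input belongs to $\U(\mu,\alpha)$, which proves (a).

For (b), take $t=R_0=1$ in~\eqref{eq:r0}. Since $\mu>a/\kappa$, we can arrange that $\hat\kappa>\hat a/\mu$. Start as above and repeat steps with $\sigma=d/\mu$ indefinitely. For $d\le\alpha$ the input lies in $\U(\mu,\alpha)$. For small $d$, \eqref{eq:euler} shows that each step multiplies $W$ by at least $1+\frac d2(\hat\kappa-\hat a/\mu)$. By induction, each step starts with $W\ge W(0)$ and lasts less than one time unit, so $r\ge3r_0$ throughout and~\eqref{eq:euler} continues to apply. Hence the solution is unbounded.

\section{PROOFS OF THEOREM~\ref{th:two} AND COROLLARY~\ref{cor}}
We apply Theorem~\ref{th:upper} at every scale to a centered system, and then treat $D$ as a perturbation.

\subsection{The Centered System}
Let $G(z,u,v):=f(z+\varphi(u),u,v)-f_0(u,v)$. Solutions of~\eqref{eq:sys} satisfy
\begin{equation}\label{eq:int}
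z(t)-z(s)=\int_s^tG(z(\sigma),u_s(\sigma),u_f(\sigma/\e))\,d\sigma+D(t)-D(s).
\end{equation}
By Theorem~\ref{th:upper}, $|z(t)|\le R_1:=\rho R+r^\star+1$ for small $\e$. For $0<\vartheta\le R_1$, define
\[
f^\vartheta(y,u,v):=\frac{G(\vartheta y,u,v)}\vartheta=\int_0^1f_x(\varphi(u)+\sigma\vartheta y,u,v)\,y\,d\sigma,\qquad V^\vartheta(y,u):=\frac{V(\vartheta y,u)}{\vartheta^2}.
\]
By~\eqref{eq:V} and~\eqref{eq:nu}, this pair satisfies Assumption~\ref{as:V} with the same $c_1,\dots,c_5$, equilibrium $0$, and $c_6=0$.

Apply Theorem~\ref{th:upper} to it with $R=1$, so that $X$ has radius $\rho+3$. The integral formula is jointly continuous in $(\vartheta,y,u,v)$, including at $\vartheta=0$. So the maps $f^\vartheta$ have a common bound and a common modulus of continuity on $X\times\Gamma\times\Theta$. Their functions $\gamma$ are at most $(\rho+3)\nu$, where $\nu$ comes from Lemma~\ref{lem:avg} with $r=(\rho+3)R_1$. The remainder in~\eqref{eq:main} therefore tends to $0$ uniformly in $\vartheta$.

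Fix $\lambda''\in(\lambda',\lambda)$ and an integer $H\ge1$ with $\rho e^{-\lambda H}\le\frac12e^{-\lambda''H}$. Let $\zeta$ solve $\dot\zeta=G(\zeta,u_s(t),u_f(t/\e))$ with $|\zeta(s)|\le R_1$. Taking $\vartheta=|\zeta(s)|$ and $y=\zeta/\vartheta$, we find a single $\e^\star$ such that, for $\e<\e^\star$,
\begin{equation}\label{eq:zeta}
|\zeta(t)|\le\big(\rho e^{-\lambda(t-s)}+\tfrac12e^{-\lambda''H}\big)|\zeta(s)|,\qquad t\ge s.
\end{equation}
If $\zeta(s)=0$, this holds by uniqueness, since $G$ is locally Lipschitz in $z$ and $G(0,u,v)=0$.

\subsection{The Two Inequalities}
Let $L$ be a Lipschitz constant of $G$ in $z$ for $|z|\le(\rho+1)R_1$, uniform on $\Gamma\times\Theta$. Then~\eqref{eq:int} gives $\Delta(t)\le(2+L)\sup_{I_t}|z|$, which is~\eqref{eq:low}.

Let $t_0\le s\le t\le s+H$ and $\zeta(s)=z(s)$. Gronwall's inequality applied to~\eqref{eq:int} gives
\[
|z(t)-\zeta(t)|\le e^{LH}\sup_{s\le\sigma\le t}|D(\sigma)-D(s)|\le He^{LH}\sup_{[s,t]}\Delta.
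\]
Put $s_j:=t_0+jH$. Together with~\eqref{eq:zeta}, this yields
\begin{align*}
|z(s_{j+1})|&\le e^{-\lambda''H}|z(s_j)|+He^{LH}\sup_{[s_j,s_{j+1}]}\Delta,\\
|z(t)|&\le(\rho+1)|z(s_j)|+He^{LH}\sup_{[s_j,t]}\Delta,\qquad t\in[s_j,s_{j+1}].
\end{align*}
If $S$ denotes the supremum in~\eqref{eq:up}, then $\Delta(s)\le Se^{\lambda'(t-s)}$ for $s\in[t_0,t]$. Iterating the first inequality gives a geometric series with ratio $e^{-(\lambda''-\lambda')H}<1$, and the second inequality then gives~\eqref{eq:up}. Finally, $\Delta$ is bounded, so $\Delta(t)\to0$ forces the right side of~\eqref{eq:up} to $0$. The converse follows from~\eqref{eq:low}. This proves Theorem~\ref{th:two}.

\subsection{Order of the Tube}
Let $\bar\Delta$ be the supremum of $|D(t)-D(s)|$ over $u_s\in\U(\mu,\alpha)$ and $0\le s\le t\le s+1$. Since $\U(\mu,\alpha)\subset\U(\mu_0,\alpha_0)$, Theorem~\ref{th:two} gives $\bar\Delta/C'\le E\le C'\bar\Delta$, with $C'$ and $\e^\star$ independent of $\mu,\alpha$. Let $L_0>0$ be a Lipschitz constant of $f_0$ in $u$. Freezing the slow input at time $s$ gives, for $s\le t\le s+1$,
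\begin{equation}\label{eq:D}
\big|D(t)-D(s)+\varphi(u_s(t))-\varphi(u_s(s))\big|\le\delta(\e)+L_0(t-s)\ell(s,t).
\end{equation}
Hence $\bar\Delta\le\delta(\e)+(c_6+L_0)(\mu+\alpha)$. Constant inputs give $\bar\Delta\ge\delta(\e)$.

Now suppose $\mu+\alpha>0$. Choose $u^0,u^1\in\Gamma$ with $\varphi(u^0)\ne\varphi(u^1)$, and put
\[
d_0:=|u^1-u^0|,\quad c:=\frac{|\varphi(u^1)-\varphi(u^0)|}{d_0},\quad h:=\min\Big\{1,\frac c{2L_0}\Big\},\quad d:=\min\{d_0,\mu h+\alpha\}.
\]
Divide the segment $[u^0,u^1]$ into $\lceil d_0/d\rceil$ equal pieces, whose length lies in $[d/2,d]$. One piece $[u,u']$ satisfies $|\varphi(u')-\varphi(u)|\ge c|u'-u|$. An input in $\U(\mu,\alpha)$ can traverse it during $[0,h]$, by a ramp followed by a jump. By~\eqref{eq:D},
\[
\bar\Delta\ge(c-L_0h)|u'-u|-\delta(\e)\ge cd/4-\delta(\e).
\]
Adding $\bar\Delta\ge\delta(\e)$ gives $\bar\Delta\ge cd/8$. Since $d\ge\min\{h,d_0/(\mu_0+\alpha_0)\}(\mu+\alpha)$, Corollary~\ref{cor} follows.

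\section{ILLUSTRATION: SWITCHED SYSTEM WITH NO AVERAGE}\label{sec:ex}
Let $\Gamma=[-1,1]$, $u_f=(v_1,v_2)$, and
\[
\dot x=-v_1(t/\e)(x-u_s)-(x-u_s)^3+v_2(t/\e).
\]
The signal $v_1$ switches between the stabilizing value $3$ and the destabilizing value $-1$. We require only that it equal $3$ for at least half of each interval $[k,k+1)$, $k=0,1,\dots$. If this fraction alternates between $1/2$ and $1$ over rapidly growing blocks, then $v_1$ has no mean value. The forcing is
\[
v_2(\tau):=\sum_{j\ge0}2^{-bj}\cos(2^{-j}\tau),\qquad 0<b<1.
\]
Its integral over any interval of length $T$ is bounded in modulus by $\sum_j2^{-bj}\min\{T,2^{j+1}\}=O(T^{1-b})$. The window averages of $v_1$ are at least $1-O(1/T)$.

Assumption~\ref{as:V} thus holds with $\varphi(u)=u$, $V=z^2$, $c_1=c_2=c_6=1$, $c_3=c_5=2$, and any $c_4>0$. Letting $\e\to0$ and then $c_4\to0$ in Theorem~\ref{th:upper} gives
\[
\limsup_{\e\to0}E(\mu,\alpha,\e)\le\mu+\alpha\qquad\text{for all }\mu,\alpha\ge0.
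\]

Here $f_0(u,v)=v_2$, so $\delta(\e)=O(\e^b)$. Conversely, for $\e\le1$ and $w_j:=2^{-j}/\e$,
\[
\delta(\e)\ge\int_0^1\!\!\int_0^tv_2(s/\e)\,ds\,dt=\sum_{j\ge0}2^{-bj}\,\frac{1-\cos w_j}{w_j^2}\ge\frac{\e^b}3,
\]
where we kept the term with $w_j\in[1,2)$. By Corollary~\ref{cor}, for bounded $\mu,\alpha$ and small $\e$, the error $E$ has exact order $\mu+\alpha+\e^b$. In particular, the $O(\e)$ remainder of the periodic case can fail without periodicity.

\section{CONCLUSION}
Practical tracking of a jumping equilibrium needs neither a periodic fast input nor an average system, provided that the Lyapunov decrease holds over long windows and $\mu<\mu^\star$. For $\alpha>0$ and $c_1<c_2\le c_5/2$, the function~\eqref{eq:B} is the best bound that the Lyapunov constants allow as $\e\to0$. For dynamics that are $C^1$ in the state, the defect $\Delta$ decides whether tracking is asymptotic.

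Two problems are not settled here:
\begin{itemize}
\item The optimal bound for $\alpha=0$ is in general different, and we have not determined it.
\item The systems in Theorem~\ref{th:sharp} rotate arbitrarily fast, so a prescribed Lipschitz constant for $f$ may allow a smaller tube.
\end{itemize}

\end{document}
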